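# A Short Convergence Proof for the Inequality Constrained Nonlinear Kalman-Bucy Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inequality constrained Kalman-Bucy smoother of Bell, Burke and Pillonetto maximizes a likelihood by solving a sequence of quadratic programs. Their convergence theorem assumes that these programs are feasible and solved exactly, that their solutions are bounded, and that a Mangasarian-Fromovitz condition holds at every cluster point of the iterates. It concludes that every cluster point is a Karush-Kuhn-Tucker point. The published proof is a reduction to the general theory of Burke and Han. We give a direct proof, about a page long, for continuously differentiable model and constraint functions. It uses one identity for the multipliers and one first-order expansion, and it needs the constraint qualification only at feasible cluster points. We also include a short proof of the block tridiagonal result that makes each interior point iteration linear in the number of time points.

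*Key words:* Kalman smoother; inequality constraints; sequential quadratic programming; global convergence; exact penalty function.

## 1 Introduction

Consider states $x_k\in\mathbf R^n$ and measurements $z_k\in\mathbf R^m$, for $k=1,\dots,N$, related by

$$x_k=g_k(x_{k-1})+w_k\quad,\quad z_k=h_k(x_k)+v_k \tag{1}$$

The noise terms $w_k$ and $v_k$ are independent, centered and Gaussian, with positive definite covariances $Q_k$ and $R_k$. The function $g_1$ is constant. Prior knowledge about the states is expressed by inequalities $f_k(x_k)\le0$, where $f_k:\mathbf R^n\to\mathbf R^\ell$. We assume throughout that $f_k$, $g_k$ and $h_k$ are continuously differentiable.

Bell, Burke and Pillonetto [4] estimate the states by combining Gauss-Newton quadratic programs (QPs) with a line search on an exact penalty function. Their main convergence result is [4, Theorem 9]. Its proof identifies the method with an instance of the model algorithm of Burke and Han [6], and then applies Theorems 5.1 and 6.1 and Corollary 6.1 of [6] in three cases. That theory involves relaxed subproblems, trust regions, Fritz John points and infeasible stationary points. The later account [2] refers back to the same proof, and we know of no other.

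Analyses of related methods deal with the penalty parameter in several ways. Han [8] assumes that a fixed parameter bounds all the multipliers. Wang and Petra [13] bound the multipliers by a constraint qualification at all cluster points, for a relaxed subproblem and constraints with Lipschitz derivatives. In the present setting the multipliers need not be bounded near an infeasible point, even when the qualification holds there (Section 6). Other treatments use a penalty function divided by the growing parameter, e.g., [5,10], or a separate estimate near infeasible cluster points, e.g., [12].

The proof below needs none of this. Once it is positive, the penalty parameter $\alpha$ is raised only when

$$\alpha\,\phi<\zeta\le\|u\|_\infty\,\phi$$

where $\phi$ is the constraint violation, $u$ is the multiplier, and $\zeta$ is bounded under the hypotheses of the theorem. Infinitely many increases would force $\phi\to0$ and $\|u\|_\infty\to\infty$ along the same subsequence, which the constraint qualification at feasible points excludes. The penalty function is therefore eventually fixed. The expansion that shows the line search terminates, applied once more at a cluster point, then finishes the proof.

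The individual devices are classical. The penalty rule, and the idea of examining the iterations at which it acts, come from [6]. The link between the Mangasarian-Fromovitz condition and bounded multipliers goes back to Gauvin [7]. Carrying a successful step from a limit point to nearby iterates is an argument of Polak [11] and Han [8]. Our contribution is the short route from these devices to the full theorem.

We state the problem in Section 2 and its QP approximation in Section 3. Section 4 treats the other theorem of [4], on the cost of an interior point iteration, and is not needed for the convergence proof. Section 5 contains the algorithm and the convergence theorem, whose proof is in the Appendix. Section 6 gives an example.

## 2 The Nonlinear Problem

Stack the states into $x\in\mathbf R^{nN}$ and the constraint values into $f(x)\in\mathbf R^{\ell N}$. Inequalities between vectors are componentwise, and $\|v\|_A^2=v^{\mathrm T}Av$. Up to a constant, the negative log likelihood for (1) is

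$$S(x)=\frac12\sum_{k=1}^N\Big(\|x_k-g_k(x_{k-1})\|^2_{Q_k^{-1}}+\|z_k-h_k(x_k)\|^2_{R_k^{-1}}\Big) \tag{2}$$

The smoothing problem is

$$\text{minimize } S(x)\quad\text{subject to } f(x)\le0 \tag{3}$$

Let $a(x)$ be the gradient of $S$ and let $B(x)$ be the block diagonal Jacobian of $f$. We call $x$ a Karush-Kuhn-Tucker (KKT) point, with multiplier $u$, if

$$a(x)+B(x)^{\mathrm T}u=0,\quad f(x)\le0,\quad u\ge0,\quad u^{\mathrm T}f(x)=0 \tag{4}$$

These are the criteria [4, equation (26)] with tolerance $\varepsilon=0$.

For $\alpha\ge0$, define the constraint violation, the penalty function, and its predicted change in a direction $d$ by

$$\phi(x)=\sum_{i=1}^{\ell N}\max[f(x)_i,0],\qquad P_\alpha(x)=S(x)+\alpha\phi(x),\qquad \eta_\alpha(x,d)=a(x)^{\mathrm T}d-\alpha\phi(x)$$

All three are continuous, and $P_\alpha\ge0$.

## 3 The Quadratic Programming Sub-problem

Fix $x$. Write $G_k$ for the Jacobian of $g_k$ at $x_{k-1}$, so that $G_1=0$, and $H_k$ for the Jacobian of $h_k$ at $x_k$. The Gauss-Newton matrix $C(x)$ of [4, equation (12)] is the symmetric matrix with

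$$d^{\mathrm T}C(x)d=\sum_{k=1}^N\Big(\|d_k-G_kd_{k-1}\|^2_{Q_k^{-1}}+\|H_kd_k\|^2_{R_k^{-1}}\Big) \tag{5}$$

where $d_0=0$. It is block tridiagonal and depends continuously on $x$. Omitting the argument $x$, the subproblem is

$$\text{minimize } \tfrac12d^{\mathrm T}Cd+a^{\mathrm T}d\quad\text{subject to } f+Bd\le0 \tag{6}$$

In [4] it is written in the variable $y=x+d$. Its optimality conditions are

$$a+Cd+B^{\mathrm T}u=0,\quad f+Bd\le0,\quad u\ge0,\quad u^{\mathrm T}(f+Bd)=0 \tag{7}$$

For $d=0$ they reduce to (4).

**Lemma 1** *The matrix $C$ is positive definite. If $(d,u)$ satisfies (7), then for every $v\in\mathbf R^{nN}$*

$$u^{\mathrm T}(f+Bv)=(a+Cd)^{\mathrm T}(d-v) \tag{8}$$

**Proof:** If (5) vanishes, then $d_1=0$ and $d_k=G_kd_{k-1}$ for all $k$, so $d=0$. The last condition in (7) gives $u^{\mathrm T}(f+Bv)=u^{\mathrm T}B(v-d)$, and the first condition turns this into (8). □

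A feasible strictly convex QP has a unique solution, characterized by its optimality conditions [9, Chapter 16]. Hence (7) can be solved whenever (6) is feasible. This is the only result from optimization that the convergence proof quotes.

## 4 Solving the QP Sub-problem

The interior point method of [4] keeps a point $y$, slacks $s>0$, multipliers $u>0$ and a barrier parameter $\mu$. Put $W=\operatorname{diag}(u_i/s_i)$, $b=f-Bx$ and $c=a-Cx$, and let $\mu/u$ be the vector with entries $\mu/u_i$. The Newton step [4, equations (20) and (21)] is determined by

$$\begin{aligned}(BC^{-1}B^{\mathrm T}+W^{-1})\Delta u&=\mu/u+b-BC^{-1}(B^{\mathrm T}u+c)\\ \Delta y&=-y-C^{-1}[c+B^{\mathrm T}(u+\Delta u)]\end{aligned} \tag{9}$$

Let $M$ be a symmetric block tridiagonal matrix with diagonal blocks $M_k$ and blocks $A_k$ in position $(k,k-1)$. The algorithm of [3] solves a system in $M$ by block elimination and back substitution. The only matrices it inverts are the pivots

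$$D_1=M_1\quad,\quad D_k=M_k-A_kD_{k-1}^{-1}A_k^{\mathrm T} \tag{10}$$

Below, $X\preceq Y$ means that $Y-X$ is positive semi-definite.

**Theorem 2** *For every nonnegative diagonal matrix $W$, the matrix $M=C+B^{\mathrm T}WB$ is symmetric, positive definite and block tridiagonal. If $\sigma$ is its smallest eigenvalue, then*

$$\sigma I\preceq D_k\preceq M_k\quad(k\le N),\qquad G_{k+1}^{\mathrm T}Q_{k+1}^{-1}G_{k+1}\preceq D_k\quad(k<N) \tag{11}$$

*Given the data of (6), block elimination yields the step (9) in $O((n+\ell)n^2N)$ operations. This is $O(n^3N)$ when $\ell=O(n)$, as is implicit in [4].*

**Proof:** The first claim holds because $B^{\mathrm T}WB$ is block diagonal and positive semi-definite. Minimizing over $d_1,\dots,d_{k-1}$ in turn, by completing the square, produces the recursion (10). Thus

$$v^{\mathrm T}D_kv=\min\{\,d^{\mathrm T}Md\;:\;d=(d_1,\dots,d_{k-1},v,0,\dots,0)\,\} \tag{12}$$

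Each such $d$ has $d^{\mathrm T}Md\ge\sigma\|v\|_2^2$, which also shows that each pivot is positive definite before it is inverted. The choice $d_1=\dots=d_{k-1}=0$ gives $D_k\preceq M_k$. For $k<N$, keeping only the term $\|d_{k+1}-G_{k+1}d_k\|^2_{Q_{k+1}^{-1}}$ of (5) gives the last bound in (11).

For the matrix $W$ in (9), multiplying out verifies the Woodbury formula

$$(BC^{-1}B^{\mathrm T}+W^{-1})^{-1}=W-WBM^{-1}B^{\mathrm T}W$$

So (9) takes two solves with $C$ (the case $W=0$) and one with $M$, each costing $O(n^3N)$. Forming $M$ and the remaining products costs $O((1+\ell)n^2N)$. □

**Remark 3** *Numerical stability in [4, Theorem 3] rests on [3, Lemma 6], which bounds the condition numbers of the pivots. We understand it in that sense and make no claim about rounding errors. When the $G_k$, $k\ge2$, are invertible, the last inequality in (11) gives that bound for $k<N$. Aravkin et al. [1] observed that [3, Lemma 6] fails to cover the final pivot, and the bound by $\sigma$ is due to them [1, Theorem 4.2]. The standard Schur complement formula (12) gives both bounds at once.*

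## 5 The Constrained Nonlinear Algorithm

The following is [4, Algorithm 6] with $\varepsilon=0$, the setting of [4, Theorem 9]. The subproblems are then solved exactly, so the linearized constraint violation that appears in the line search of [4] is zero. The starting point $x^0$ is arbitrary, and so is the choice of multiplier when it is not unique. We write $a^p$, $B^p$, $C^p$ for the values of $a$, $B$, $C$ at $x^p$.

**Algorithm 4** *Inequality Constrained Nonlinear Smoother* [4]

1. Set $p=0$ and $\alpha_0=0$.
2. Find $(d^p,u^p)$ satisfying (7) at $x^p$, and put $y^p=x^p+d^p$.
3. Stop if $(x^p,u^p)$ satisfies (4).
4. Let $\hat\alpha_p=\alpha_p$ if $\alpha_p>0$, and $\hat\alpha_p=\|u^p\|_\infty$ otherwise. With $\zeta_p=(a^p+C^pd^p)^{\mathrm T}d^p$, put
$$\alpha_{p+1}=\begin{cases}\hat\alpha_p&\text{if }\zeta_p\le\hat\alpha_p\phi(x^p)\\ \max[\zeta_p/\phi(x^p),\,2\hat\alpha_p]&\text{otherwise}\end{cases}$$
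5. With $\alpha=\alpha_{p+1}$, let $\lambda_p$ be the largest $\lambda\in\Lambda=\{1,\tfrac12,\tfrac14,\dots\}$ such that
$$P_\alpha(x^p+\lambda d^p)-P_\alpha(x^p)\le\lambda\,\eta_\alpha(x^p,d^p)/10$$
6. Put $x^{p+1}=x^p+\lambda_pd^p$, increase $p$ by one, and return to step 2.

The next lemma is used twice, first at the iterates and then at their cluster points.

**Lemma 5** *Suppose $\alpha\ge0$, $f(x)+B(x)d\le0$ and $\eta_\alpha(x,d)<0$. Then some $\lambda\in\Lambda$ satisfies*

$$P_\alpha(x+\lambda d)-P_\alpha(x)<\lambda\,\eta_\alpha(x,d)/10 \tag{13}$$

*(The proof is in the Appendix.)*

**MFCQ:** Following [4], the Mangasarian-Fromovitz constraint qualification holds at $\hat x$ if some $w$ has $[B(\hat x)w]_i<0$ whenever $f(\hat x)_i\ge0$. If $\hat x$ is also feasible, a small positive multiple $v$ of $w$ satisfies

$$f(\hat x)+B(\hat x)v<0 \tag{14}$$

**Theorem 6** *Suppose that every subproblem in step 2 is feasible, that $\{y^p\}$ is bounded, and that the MFCQ holds at every feasible cluster point of $\{x^p\}$. Then Algorithm 4 is well defined. It either stops at a KKT point of problem (3), or generates a bounded sequence $\{x^p\}$ all of whose cluster points are KKT points. In the latter case $\alpha_p$ is eventually constant, $y^p-x^p\to0$, and $\{u^p\}$ is bounded. (The proof is in the Appendix.)*

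This contains [4, Theorem 9], which assumes the MFCQ at all cluster points. The Jacobians $G_k$ need not be invertible.

## 6 Nonlinear Example

One might hope to shorten the proof by using the MFCQ to bound the multipliers near every cluster point, feasible or not. The following example shows that no such local bound exists.

Take $N=1$, $n=2$, $g_1=(0,1)^{\mathrm T}$, $Q_1=I$ and $h_1=0$, so that $C=I$. For $x=(r,t)^{\mathrm T}$ let

$$f(x)=(\,r\;,\;t^2/2-r\,)^{\mathrm T}$$

The infeasible point $(1,0)^{\mathrm T}$ satisfies the MFCQ with $w=(-1,0)^{\mathrm T}$. At $x=(1,t)^{\mathrm T}$ with $0<t<1$, the rows of $B$ are independent, and the unique solution of (7) is

$$d=(-1,\,-t/2)^{\mathrm T}\quad,\quad u=(1/t-1/2)\,(1,1)^{\mathrm T}$$

As $t\to0$, the subproblems remain feasible and their solutions remain bounded, but the multipliers diverge. The ratio that drives step 4 is $\zeta/\phi=t/2-t^2/4$, which stays bounded. This is why the proof bounds the multipliers only where $\phi\to0$.

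## 7 Conclusions

When the subproblems are feasible, are solved exactly and have bounded solutions, global convergence of the constrained smoother under the MFCQ follows from identity (8) and Lemma 5. The identity at $v=0$, and at a vector $v$ satisfying (14), shows that the penalty parameter changes finitely often. The lemma then shows that the search directions tend to zero. No Lipschitz constant, uniform eigenvalue bound or classification of infeasible limit points is needed. Like [4, Theorem 9], the result does not cover infeasible or inexactly solved subproblems.

## Appendix

**Proof of Lemma 5:** As $\lambda\downarrow0$,

$$f(x+\lambda d)=f(x)+\lambda B(x)d+o(\lambda)\le(1-\lambda)f(x)+o(\lambda)$$

Hence $\phi(x+\lambda d)\le(1-\lambda)\phi(x)+o(\lambda)$. Since $S(x+\lambda d)=S(x)+\lambda a(x)^{\mathrm T}d+o(\lambda)$, the left side of (13) is at most $\lambda\eta_\alpha(x,d)+o(\lambda)$. As $\eta_\alpha(x,d)<0$, (13) holds for all small $\lambda>0$. □

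**Proof of Theorem 6:** Identity (8) with $v=0$ gives

$$\zeta_p=(u^p)^{\mathrm T}f(x^p)\le\|u^p\|_\infty\,\phi(x^p) \tag{15}$$

So step 4 never divides by zero. It ensures $\zeta_p\le\alpha_{p+1}\phi(x^p)$, that is,

$$\eta_{\alpha_{p+1}}(x^p,d^p)\le-(d^p)^{\mathrm T}C^pd^p \tag{16}$$

If the algorithm does not stop in step 3, then $d^p\ne0$, the right side of (16) is negative, and $\lambda_p$ exists by Lemma 5. Thus the algorithm is well defined. It can stop only at a KKT point, so assume that it does not stop.

Each $x^{p+1}$ lies on the segment from $x^p$ to $y^p$. A ball containing $x^0$ and all the $y^p$ therefore contains all the $x^p$. It follows that $d^p$, $a^p$, $B^p$, $C^p$ and $\zeta_p$ are bounded.

*Step 1: The multipliers are bounded along any subsequence on which $\phi(x^p)\to0$.* If not, pass to a further subsequence with $\|u^p\|_1\to\infty$ and $x^p\to\hat x$. Then $\hat x$ is feasible, so some $v$ satisfies (14). For some $\gamma>0$ and all large $p$ in the subsequence, every component of $f(x^p)+B^pv$ is at most $-\gamma$. Identity (8) gives

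$$\gamma\|u^p\|_1\le(a^p+C^pd^p)^{\mathrm T}(v-d^p)$$

The right side is bounded, which is a contradiction.

*Step 2: The penalty parameter is eventually constant.* The sequence $\{\alpha_p\}$ is nondecreasing. Once it is positive, each change at least doubles it, and by (15) a change occurs only when

$$\alpha_p\,\phi(x^p)<\zeta_p\le\|u^p\|_\infty\,\phi(x^p)$$

Infinitely many changes would give $\alpha_p\to\infty$. Along those indices $\phi(x^p)<\zeta_p/\alpha_p\to0$ and $\|u^p\|_\infty>\alpha_p\to\infty$, contrary to Step 1. Let $\alpha$ be the final value.

*Step 3: The directions tend to zero.* The values $P_\alpha(x^p)$ are nonnegative and eventually decreasing, so the line search test gives $\lambda_p\eta_\alpha(x^p,d^p)\to0$. Suppose that $d^p\not\to0$, and take a subsequence with $(x^p,d^p)\to(\hat x,\hat d)$ and $\hat d\ne0$. Limits in (7) and (16) give

$$f(\hat x)+B(\hat x)\hat d\le0\quad,\quad\eta_\alpha(\hat x,\hat d)\le-\hat d^{\mathrm T}C(\hat x)\hat d<0$$

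By Lemma 5, some $\lambda\in\Lambda$ satisfies the strict inequality (13) at $(\hat x,\hat d)$. By continuity the same $\lambda$ satisfies it at $(x^p,d^p)$ for all large $p$ in the subsequence. For these indices $\lambda_p\ge\lambda$, while $\eta_\alpha(x^p,d^p)$ has a negative limit. This contradicts $\lambda_p\eta_\alpha(x^p,d^p)\to0$.

Finally, $f(x^p)\le-B^pd^p\to0$ shows that $\phi(x^p)\to0$, so $\{u^p\}$ is bounded by Step 1. Given a cluster point $\hat x$, choose a subsequence with $(x^p,u^p)\to(\hat x,\hat u)$. Since $d^p\to0$, the limit of (7) is (4) at $(\hat x,\hat u)$. □
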